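\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Hnet}{\mathbb{H}^{\mathsf{MPNN}}_{\lambda}}
\newcommand{\Hker}{\mathbb{H}^{\mathsf{ker}}_{\lambda}}
\newcommand{\tran}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Mahler at the margin: What untied message passing costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

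\begin{document}
\maketitle

\begin{abstract}
Margin theory has been used to explain when more expressive message-passing graph neural networks (MPNNs) generalize. Its link to training rests on linear MPNNs that apply the same weights to a vertex and to its neighbors, and such networks put all unlabeled graphs in the same class. Here, we ask what becomes of the margin when the two weights are untied. For scalar vertex features, we show that the least product of layer norms needed to compute a polynomial filter is exactly its spherical Mahler measure, at every depth and every width of at least two. The resulting margin is far more restrictive than the Euclidean one. At normalized margin $\lambda$, the largest VC dimension over all depths is $\Theta(\log(1/\lambda))$, even at unbounded width, while the kernel computing the same functions has VC dimension $\Theta(1/\lambda^2)$. For $d$ vertex labels, we determine this dimension up to a doubly logarithmic factor. Finally, we show that every strict local maximum of the new margin attracts gradient flow from an open set of initializations. From depth three on, these maxima can be arbitrarily worse than the global one, and no width removes them.
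\end{abstract}

\section{Introduction}

Message-passing graph neural networks (MPNNs) are a standard tool for classifying graphs, and their expressive power is bounded by the Weisfeiler--Leman algorithm~\cite{Mor19,Xu19}. Their Vapnik--Chervonenkis (VC) dimension grows with the number of graphs they distinguish~\cite{Mor23}, which does not explain why more expressive architectures often predict better. Franks, Morris, Velingker, and Geerts~\cite{Fra24} therefore studied the \emph{margin}. They gave VC dimension bounds of the form $\Theta(r^2/\lambda^2)$ for graph embeddings of radius $r$ and margin $\lambda$. Building on~\cite{JT19}, they also showed that, under some assumptions, gradient flow drives linear MPNNs to the Euclidean maximum margin solution.

The layers in the latter result have the form $X\mapsto WX(A+I)$, where $A$ is the adjacency matrix. Since a vertex and its neighbors share their weights, the propagation over the graph is fixed before training starts. On an unlabeled graph, the output is a learned scalar times a positive number. The usual layer~\cite{Mor19} has two weight matrices, and its linear version is $X\mapsto W_0X+W_1XA$. Stacking such layers yields every linear combination of walk counts up to the given depth. \emph{Which margin belongs to this more expressive network, and how much generalization does the added expressivity cost?}

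\paragraph{Present work} We answer both questions for scalar features, which include unlabeled graphs. First, we show that the least product of the layers' Frobenius norms over all networks computing the filter $p(z)=c\prod_i(z-z_i)$ is its \emph{spherical Mahler measure}
\begin{equation}\label{eq:mahler}
M(p)\coloneqq |c|\prod_i\sqrt{1+|z_i|^2}.
\end{equation}
Width two attains this value, and no larger width improves on it (Theorem~\ref{thm:cost}). A by-product is a sharp triangle inequality for $M^{2/L}$ on polynomials of degree at most $L$.

Secondly, we show that the VC dimension at normalized margin $\lambda$ is $O(\log(1/\lambda))$, uniformly in depth, width, and graph order, and that unlabeled paths attain this bound. With $d\le 1/(2\lambda^2)$ vertex labels, the bound becomes $O(d\log(1/(d\lambda^2)))$, which is tight up to a doubly logarithmic factor (Theorem~\ref{thm:vc}).

Thirdly, we show that gradient flow reaches each strict local maximum of the Mahler margin from an open set of initializations (Theorem~\ref{thm:flow}). Hence, the global convergence theorem of~\cite{Fra24} does not survive untying. \emph{In short, untied weights make the margin problem non-convex, but they raise the VC dimension by at most a logarithmic factor.}

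\subsection{Related work}

\paragraph{Training linear MPNNs} Apart from~\cite{Fra24}, the closest work is that of Bechler-Speicher et al.~\cite{Bec24}, who study the implicit bias of untied weights. Their main results concern one layer, where the margin is Euclidean. Convergence of the training loss of linear MPNNs is studied in~\cite{Xu21,Pat25}. Lyu and Li~\cite{LL20} showed that gradient flow on homogeneous networks approaches Karush--Kuhn--Tucker (KKT) points of a margin problem over the weights, and we use their theorem. Such points need not be optimal, even for linear architectures~\cite{VSS22}.

\paragraph{Representation costs} The least weight norm needed to compute a predictor has been studied for several linear convolutional networks~\cite{Gun18,Dai21}. Jagadeesan et al.~\cite{Jag22} showed that, for one input channel and one convolutional layer followed by a dense layer, this norm does not depend on the number of channels. Their proof uses a semidefinite program and merges autocorrelations of filters. Our networks have arbitrary depth and no dense layer over the vertices, so they must factor the filter exactly, and the cost is not convex. Kohn et al.~\cite{Koh22} describe single-channel convolutional networks as factorizations of polynomials. For one channel, this description leads directly to~\eqref{eq:mahler}. The content of Theorem~\ref{thm:cost} is that matrix-valued factors never do better. The product~\eqref{eq:mahler} is itself classical; see Etayo~\cite{Eta21} for its sharp comparison with the Bombieri norm.

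\paragraph{Margins and generalization of MPNNs} Norm-based bounds for MPNNs~\cite{Gar20,Lia21} and for linear spectral networks~\cite{Mar26} give sample sizes that are at least quadratic in $1/\lambda$. For our networks of depth $L$, counting dimensions bounds the VC dimension by $d(L+1)$. We know of no earlier bound below $\min\{d(L+1),1/\lambda^2\}$. Golowich et al.~\cite{GRS18} observed that a deep network whose output is comparable to its product of norms has a layer of nearly rank one. Our upper bound rests on a related rigidity: most layers must mix a vertex and its neighbors in nearly the same proportion. Like~\cite{Fra24}, we use the partial concepts of Alon et al.~\cite{Alo21}.

\section{Background}\label{sec:background}

We write $[m]\coloneqq\{1,\dots,m\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\succeq$ is the order on Hermitian matrices.

\paragraph{Graphs} A graph $G$ of order $n$ has an adjacency matrix $A\in\{0,1\}^{n\times n}$ and a feature matrix $X\in\Rb^{d\times n}$. Vertex labels from $[d]$ are encoded as one-hot columns. In particular, an \emph{unlabeled} graph has $d=1$ and $X=\mathbf 1^\tran$.

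\paragraph{Linear MPNNs} A \emph{linear MPNN} $W$ of depth $L$ computes $X^{(0)}\coloneqq X$,
\[
X^{(l)}\coloneqq W_0^{(l)}X^{(l-1)}+W_1^{(l)}X^{(l-1)}A\quad(l\in[L]),\qquad f_W(G)\coloneqq X^{(L)}\mathbf 1,
\]
where $W_0^{(l)},W_1^{(l)}\in\Rb^{d_l\times d_{l-1}}$, $d_0=d$, and $d_L=1$. Its \emph{widths} are $d_1,\dots,d_{L-1}$, and its \emph{filter} is
\[
p_W(z)\coloneqq\big(W_0^{(L)}+zW_1^{(L)}\big)\cdots\big(W_0^{(1)}+zW_1^{(1)}\big).
\]
For $p=\sum_kc_kz^k$ with $c_k\in\Rb^{1\times d}$, let $p[G]\coloneqq\sum_kc_kXA^k\mathbf 1$. Then $f_W(G)=p_W[G]$. With $W^{(l)}\coloneqq[W_0^{(l)},W_1^{(l)}]$, we set
\[
N(W)\coloneqq\prod_{l}\|W^{(l)}\|_F,\qquad \|W\|^2\coloneqq\sum_l\|W^{(l)}\|_F^2 .
\]
We have $N(W)\le(\|W\|^2/L)^{L/2}$, with equality if $W$ is \emph{balanced}, i.e., all layers have the same norm. Rescaling the layers balances a network without changing $p_W$ or $N(W)$.

For $L\ge2$, balanced networks $V_1,\dots,V_k$ can be run \emph{in parallel}: stack their first layers, place their middle layers block-diagonally, and concatenate their last layers. The result $W$ satisfies
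\begin{equation}\label{eq:parallel}
p_W=\sum_jp_{V_j},\qquad N(W)^{2/L}=\sum_jN(V_j)^{2/L}.
\end{equation}

\paragraph{The walk kernel} Let $e_0,e_1$ be the standard basis of $\Rb^2$. For $s\in\{0,1\}^L$, let $|s|$ be its number of ones and $e_s\coloneqq e_{s_1}\otimes\dots\otimes e_{s_L}$. Define
\[
\phi_L(G)\coloneqq\sum_sXA^{|s|}\mathbf 1\otimes e_s,\qquad
\tau(W)\coloneqq\sum_s\big(W^{(L)}_{s_L}\cdots W^{(1)}_{s_1}\big)^\tran\otimes e_s .
\]
Then $f_W(G)=\langle\tau(W),\phi_L(G)\rangle$, and $\|\tau(W)\|\le N(W)$ by submultiplicativity. On unlabeled graphs, $\phi_L$ is the feature map of the random-walk kernel~\cite{GFW03} that gives walks of length $k$ the weight $\binom Lk$.

\paragraph{VC dimension of partial concepts} A partial concept maps graphs to $\{-1,1,\star\}$, where $\star$ means undefined. A set of graphs is \emph{shattered} by a class if every $\pm1$-labeling of it is realized by a member of the class, and $\VC$ denotes the largest size of a shattered set~\cite{Alo21}. For $0<\lambda\le1$ and a tensor $w$, let
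\[
h_w(G)\coloneqq\begin{cases}\sign\langle w,\phi_L(G)\rangle&\text{if }|\langle w,\phi_L(G)\rangle|\ge\lambda\|\phi_L(G)\|>0,\\ \star&\text{otherwise.}\end{cases}
\]
Thus, $\lambda$ is the margin for normalized feature vectors. We compare
\[
\Hnet(d,L)\coloneqq\{h_{\tau(W)}\mid N(W)\le1\}\quad\subseteq\quad\Hker(d,L)\coloneqq\{h_w\mid\|w\|\le1\},
\]
where $W$ ranges over linear MPNNs of depth $L$, input dimension $d$, and \emph{all} widths.

\paragraph{The spherical Mahler measure} Let $\cP_n$ be the space of complex polynomials of degree at most $n$, identified with their coefficient vectors. We define $M$ by~\eqref{eq:mahler}, with $M(0)\coloneqq0$. For $n\ge1$, the set $\{p\in\cP_n\mid M(p)=1\}$ consists of the products
\begin{equation}\label{eq:unit}
\prod_{i=1}^n(a_i+b_iz),\qquad |a_i|^2+|b_i|^2=1 .
\end{equation}
It is compact, avoids $0$, and meets every ray from $0$ exactly once. Hence, $M$ is continuous on $\cP_n$ and bounded below by a positive multiple of the Euclidean norm.

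\section{What untying costs---and what width does not buy}\label{sec:main}

We first identify the margin of linear MPNNs and then bound the corresponding VC dimension. Omitted proofs are in Appendix~\ref{app:proofs}.

\subsection{The margin of linear MPNNs}

The following result determines the weight norm needed for any filter.

\begin{theorem}\label{thm:cost}
Let $d=1$ and $L\ge1$.
\begin{enumerate}
\item Every linear MPNN $W$, of any widths, satisfies $M(p_W)\le N(W)$. This also holds for complex weights.
\item For every real $p\in\cP_L$ and all widths $d_1,\dots,d_{L-1}\ge2$, there is a real linear MPNN $W$ with $p_W=p$ and $N(W)=M(p)$.
\end{enumerate}
\end{theorem}

Fix a sample $(G_1,y_1),\dots,(G_m,y_m)$ with $d=1$ and $y_i\in\{-1,1\}$, and let $\mar(p)\coloneqq\min_iy_i\,p[G_i]$. The sample is \emph{separable} if $\mar(p)>0$ for some real $p\in\cP_L$. We define the \emph{weight margin} of $W\ne0$ and the \emph{Mahler margin} of $p\ne0$ by
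\[
\Gamma(W)\coloneqq\frac{\mar(p_W)}{(\|W\|^2/L)^{L/2}},\qquad\gamma(p)\coloneqq\frac{\mar(p)}{M(p)} .
\]
Let $\Sigma$ be the compact set of real $p\in\cP_L$ with $M(p)=1$. Theorem~\ref{thm:cost} and balancing give the following.

\begin{corollary}\label{cor:margin}
For a separable sample and all widths of at least two, $\max_W\Gamma(W)=\max_{p\in\Sigma}\gamma(p)$. The filters of the maximizers of $\Gamma$ are exactly the positive multiples of the maximizers of $\gamma$ on $\Sigma$.\qed
\end{corollary}

For $L\le2$, the function $M$ is a norm on $\cP_L$; for $L=2$, this follows from Corollary~\ref{cor:triangle} below. For $L\ge3$, it is not, since $M(1)=M(z^L)=1$ and $M(1+z^L)=2^{L/2}$. In comparison, the walk kernel represents $1+z^L$ by a tensor of norm $\sqrt2$. Nevertheless, a power of $M$ obeys the triangle inequality.

\begin{corollary}\label{cor:triangle}
For $L\ge2$ and $p,q\in\cP_L$,
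\[
M(p+q)^{2/L}\le M(p)^{2/L}+M(q)^{2/L},
\]
with equality for $p=a$ and $q=bz^L$, for all $a,b\in\Cb$.
\end{corollary}
\begin{proof}
By~\eqref{eq:unit}, complex networks of width one compute $p$ and $q$ with $N=M(p)$ and $N=M(q)$. Run them in parallel and apply Theorem~\ref{thm:cost}. The equality case follows from~\eqref{eq:mahler}.
\end{proof}

Theorem~\ref{thm:cost} says that scalar complex factors are optimal. This property is special to layers that look one hop away. With two layers of degree two, the factorization $1+z^3=(1,z)(1,z^2)^\tran$ has norm product $2$, while every factorization into two scalar polynomials of degree at most two has norm product $\sqrt6$.

\subsection{Margin-based bounds on the VC dimension of linear MPNNs}

The walk kernel exhibits the quadratic dependence on the margin that~\cite{Fra24} found for Weisfeiler--Leman kernels.

\begin{proposition}\label{prop:kernel}
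For all $d$ and $L$, we have $\VC(\Hker(d,L))\le1/\lambda^2$. For every $m<1/\lambda^2$ and all sufficiently large $L$, the class $\Hker(1,L)$ shatters $m$ unlabeled graphs.
\end{proposition}

Up to scaling, linear MPNNs compute the same functions as this kernel. At a given margin, however, their VC dimension is exponentially smaller.

\begin{theorem}\label{thm:vc}
There are absolute constants $c,C>0$ such that the following holds. If $d\lambda^2\le1/2$ and $\ell\coloneqq\log_2(1/(d\lambda^2))$, then
\[
\frac{c\,d\ell}{\log_2(1+\min\{d,\ell\})}\ \le\ \max_{L\ge1}\ \VC\big(\Hnet(d,L)\big)\ \le\ C\,d\ell .
\]
The lower bound is attained on paths with one-hot labels. If $d\lambda^2>1/2$, then $\VC(\Hnet(d,L))\in\Theta(1/\lambda^2)$ for every $L$.
\end{theorem}

\begin{corollary}
On unlabeled graphs and for $\lambda\le1/2$,
\[
\max_L\VC\big(\Hnet(1,L)\big)\in\Theta(\log(1/\lambda)),\qquad\max_L\VC\big(\Hker(1,L)\big)\in\Theta(1/\lambda^2).\tag*{\qed}
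\]
\end{corollary}

\paragraph{Implications of the results} Tied networks are linear classifiers in $\Rb^d$ and have VC dimension at most $d$. Untying raises the dimension of the function space to $d(L+1)$, but it raises the VC dimension at margin $\lambda$ by a factor of at most $O(\ell)$, however deep the network is. Theorem~\ref{thm:vc} also prices the other source of expressivity in~\cite{Fra24}, namely labeling vertices by the subgraphs containing them. The bounds there are the same with and without such labels. For linear MPNNs, the VC dimension grows almost linearly in the number $d$ of labels, and it reaches the kernel bound only when $d$ is of order $1/\lambda^2$. Finally, the upper bound uses no property of $A$, so it also holds for normalized adjacency matrices and Laplacians.

\section{The Mahler margin and gradient flow}\label{sec:flow}

We now show that the Mahler margin identifies attractors of training.

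\paragraph{Formal setup} Fix a separable sample with $d=1$, a depth $L$, and any widths of at least two. Gradient flow on the exponential loss is
\[
\frac{dW(t)}{dt}=-\nabla\cR(W(t)),\qquad\cR(W)\coloneqq\sum_{i=1}^m\exp(-y_if_W(G_i)).
\]
As in~\cite{Fra24}, we follow the normalized predictor $p_{W(t)}/N(W(t))$. We call a compact set $B\subseteq\Sigma$ a \emph{trap} if $\gamma_B\coloneqq\max_B\gamma$ is positive and is not attained on the boundary of $B$ relative to $\Sigma$. The set $\Sigma$ is a trap. So is every sufficiently small closed neighborhood of a strict local maximizer with positive margin.

\begin{theorem}\label{thm:flow}
For every trap $B$, there is a non-empty open set of initializations from which all limit points of $p_{W(t)}/N(W(t))$ are maximizers of $\gamma$ on $B$. In particular, every strict local maximizer of $\gamma$ on $\Sigma$ with positive margin is the limit of $p_{W(t)}/N(W(t))$ for a non-empty open set of initializations.
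\end{theorem}

Traps are defined without reference to the widths. Theorem~\ref{thm:cost} is what prevents a wide network from leaving one. Taking $B=\Sigma$ shows that gradient flow can reach the global maximum margin. The next result shows that it can also miss it by any factor.

\begin{corollary}\label{cor:bad}
For every $L\ge3$ and $\delta\in(0,1)$, there is a sample consisting of one unlabeled graph with the following property. For all widths of at least two, there is a non-empty open set of initializations from which gradient flow satisfies
\[
0<\lim_{t\to\infty}\gamma(p_{W(t)})<2\delta\max_{\Sigma}\gamma .
\]
\end{corollary}

\section{Limitations and future work}

Our results concern linear networks, and we report no experiments. The exact formula in Theorem~\ref{thm:cost} requires $d=1$. For growing $d$, the bounds in Theorem~\ref{thm:vc} differ by a factor of order $\log(1+\min\{d,\ell\})$, and the lower bound is proved at a depth chosen according to $d$ and $\lambda$. Theorem~\ref{thm:flow} exhibits open sets of initializations. We do not show that almost every trajectory approaches a local maximum of the Mahler margin, nor do we estimate the probability of a given trap under random initialization. A first step would be to decide whether every local minimizer of $\|W\|$ among the networks with a fixed filter is a global one.

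\section{Conclusion}

Once a linear MPNN with scalar features weighs a vertex and its neighbors separately, its margin is measured by the spherical Mahler measure of its filter, at every width of at least two. This margin has local maxima at which gradient flow can remain. In return, it controls the VC dimension exponentially better than the Euclidean margin on the same functions does.

\appendix

\section{Proofs of the results in the main paper}\label{app:proofs}

\subsection{A potential for hidden layers}

A hidden layer holds a vector of polynomials, which has no roots to keep track of. We instead enclose these polynomials in an ellipsoid, given by a positive definite matrix, and assign a potential to the ellipsoid.

For every $n$, let $E_0,E_1\colon\cP_n\to\cP_{n+1}$ be inclusion and multiplication by $z$. For positive definite matrices $K$ and $H$ on $\cP_n$, set
\[
T(K)\coloneqq E_0KE_0^*+E_1KE_1^*,\qquad S(H)\coloneqq E_0^*HE_0+E_1^*HE_1,\qquad\Phi(K)\coloneqq\frac{\det T(K)}{\det K}.
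\]
The matrix $T(K)$ is positive definite on $\cP_{n+1}$ and, for $n\ge1$, the matrix $S(H)$ is positive definite on $\cP_{n-1}$.

\begin{lemma}\label{lem:dual}
Let $n\ge1$, let $K\succ0$ on $\cP_n$, and let $H\coloneqq K^{-1}$. Then $\Phi(K)=\det S(H)/\det H$.
\end{lemma}
\begin{proof}
Define $J\colon\cP_n\oplus\cP_n\to\cP_{n+1}\oplus\cP_{n-1}$ by $J(f,g)\coloneqq(f+zg,\ g\bmod z^n)$. The preimage of $(h,q)$ is given by $g=q+h_{n+1}z^n$ and $f=h-zg$. Thus, $J$ and $J^{-1}$ are integer matrices, $|\det J|=1$, and $J^{-1}(0,q)=(-zq,q)$. The matrix $Z\coloneqq J(K\oplus K)J^*$ has upper left block $T(K)$, and $Z^{-1}$ has lower right block $S(H)$. Jacobi's identity for complementary minors gives $\det T(K)=\det Z\cdot\det S(H)=(\det K)^2\det S(H)$.
\end{proof}

The potential bounds the Mahler measure of every polynomial in the ellipsoid.

\begin{lemma}\label{lem:dominates}
For $n\ge1$, $K\succ0$ on $\cP_n$, and $p\in\cP_n$, we have $M(p)^2\le\Phi(K)\,p^*K^{-1}p$.
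\end{lemma}
\begin{proof}
By continuity and homogeneity, we may assume $p=\prod_{i=1}^n(z-z_i)$. For $0\le j\le n$, let $q_j\coloneqq\prod_{i>j}(z-z_i)$ and $V_j\coloneqq\spn(q_0,\dots,q_{j-1})$. The bases $q_0,\dots,q_n$ of $\cP_n$ and $q_1,\dots,q_n$ of $\cP_{n-1}$ have determinant $\pm1$. Let $H\coloneqq K^{-1}$, and let $\delta_j$ be the distance from $q_j$ to $V_j$ in the norm $\|g\|_H^2\coloneqq g^*Hg$. Gram--Schmidt orthogonalization gives $\det H=\prod_{j=0}^n\delta_j^2$, where $\delta_0^2=p^*Hp$.

Let $j\in[n]$ and $g\in q_j+\spn(q_1,\dots,q_{j-1})$. Since $zq_i=q_{i-1}+z_iq_i$, we have $g\in q_j+V_j$ and $zg\in z_jq_j+V_j$. Hence,
\[
g^*S(H)g=\|g\|_H^2+\|zg\|_H^2\ge(1+|z_j|^2)\,\delta_j^2 .
\]
Orthogonalizing with respect to $S(H)$ now gives $\det S(H)\ge M(p)^2\det H/\delta_0^2$, and Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

We need the known fact that entropy is at least extropy~\cite{LSA15}, and include its short proof.

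\begin{lemma}\label{lem:entropy}
Let $\psi(x)\coloneqq(1-x)\log(1-x)-x\log x$, with $0\log0=0$. Every probability vector $\pi$ satisfies $\sum_k\psi(\pi_k)\ge0$.
\end{lemma}
\begin{proof}
On $[0,1/2]$, the function $\psi$ is concave and vanishes at both ends, so it is non-negative and subadditive there. This settles the case $\max_k\pi_k\le1/2$. If $\pi_i>1/2$, then $\sum_{k\ne i}\psi(\pi_k)\ge\psi(1-\pi_i)=-\psi(\pi_i)$.
\end{proof}

The next lemma carries the potential through one layer. It uses the convexity of log-determinants that underlies Barthe's treatment of the Brascamp--Lieb inequality~\cite{Bar98} and Gurvits's operator capacity~\cite{Gur04}.

\begin{lemma}\label{lem:step}
Let $n\ge1$, let $K\succ0$ on $\cP_{n-1}$, and let $R\succ0$ on $\cP_n$. There is a matrix $K'\succeq R$ with
\[
\Phi(K')\le\Phi(K)\,\tr\big(R\,T(K)^{-1}\big).
\]
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:dominates} to a top eigenvector shows that $\Phi(K')$ is at least a positive constant times the largest eigenvalue of $K'$. Hence, $\Phi$ attains its minimum on the closed set $\{K'\mid K'\succeq R\}$. Let $K'$ be a minimizer, and put
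\[
H\coloneqq K'^{-1},\quad Q\coloneqq S(H),\quad B_s\coloneqq H^{1/2}E_sQ^{-1/2}\ \ (s=0,1),\quad\widetilde R\coloneqq H^{1/2}RH^{1/2}\preceq I .
\]
The matrices $B_s$ have size $(n+1)\times n$ and satisfy $B_0^*B_0+B_1^*B_1=I$. Therefore,
\[
Y\coloneqq I-B_0B_0^*-B_1B_1^*
\]
has trace $(n+1)-n=1$.

\emph{Step 1: Optimality conditions.} For Hermitian $\Delta$, Lemma~\ref{lem:dual} gives
\[
\frac{d}{d\theta}\Big|_{\theta=0}\log\Phi\big(K'+\theta K'^{1/2}\Delta K'^{1/2}\big)=\tr(Y\Delta).
\]
Every $\Delta\succeq0$ is a feasible direction, so $Y\succeq0$. Let $v_0,\dots,v_n$ be an orthonormal eigenbasis of $Y$. Its eigenvalues $\pi_0,\dots,\pi_n$ form a probability vector, whose support we denote by $U$. The direction $\Delta=\widetilde R-I$ points from $K'$ to $R$ and is also feasible, so $\sum_i\pi_i\,v_i^*\widetilde Rv_i\ge1$. As $\widetilde R\preceq I$, this forces $\widetilde Rv_i=v_i$ for $i\in U$. Hence,
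\begin{equation}\label{eq:support}
\widetilde R\succeq\sum_{i\in U}v_iv_i^* .
\end{equation}

\emph{Step 2: Reduction to minors.} Diagonalize $Q^{1/2}KQ^{1/2}=\sum_{j=1}^ne^{t_j}u_ju_j^*$ with orthonormal $u_j$. For $x\in\Rb^n$, let
\[
Z(x)\coloneqq\sum_{s=0}^1\sum_{j=1}^ne^{x_j}B_su_ju_j^*B_s^* .
\]
Then $Z(0)=I-Y$ and $Z(t)=H^{1/2}T(K)H^{1/2}$. Write $Z(x)$ in the basis $v_0,\dots,v_n$, and let $\mu_i(x)$ be its principal minor omitting the index $i$. By Lemma~\ref{lem:dual}, and by~\eqref{eq:support} and Cramer's rule,
\[
\frac{\Phi(K)}{\Phi(K')}=\frac{\det Z(t)}{e^{t_1+\dots+t_n}},\qquad
\tr\big(R\,T(K)^{-1}\big)=\tr\big(\widetilde R\,Z(t)^{-1}\big)\ge\sum_{i\in U}\frac{\mu_i(t)}{\det Z(t)} .
\]
It therefore suffices to prove
\begin{equation}\label{eq:minors}
\log\sum_{i\in U}\mu_i(t)\ge\sum_jt_j .
\end{equation}

\emph{Step 3: Convexity.} By the Cauchy--Binet formula, $\mu_i(x)$ is a non-negative combination of exponentials of linear functions of $x$. For $i\in U$, it is positive, because $\mu_i(0)=\prod_{k\ne i}(1-\pi_k)>0$. Hence, $g(x)\coloneqq\sum_{i\in U}\pi_i\log\mu_i(x)$ is convex, and
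\[
g(0)=\sum_k(1-\pi_k)\log(1-\pi_k).
\]
Let $b_{kj}\coloneqq|v_k^*B_0u_j|^2+|v_k^*B_1u_j|^2$. Then $\sum_kb_{kj}=1$ and $\sum_jb_{kj}=1-\pi_k$. In particular, $b_{kj}=0$ if $\pi_k=1$. Since $Z(0)$ is diagonal,
\[
\frac{\partial g}{\partial x_j}(0)=\sum_{i\in U}\pi_i\sum_{k\ne i}\frac{b_{kj}}{1-\pi_k}=\sum_{k\colon\pi_k<1}b_{kj}=1 .
\]
Thus, $g(t)\ge g(0)+\sum_jt_j$. By concavity of the logarithm,
\[
\log\sum_{i\in U}\mu_i(t)\ge\sum_{i\in U}\pi_i\log\frac{\mu_i(t)}{\pi_i}\ge\sum_jt_j+\sum_k\psi(\pi_k).
\]
Lemma~\ref{lem:entropy} now gives~\eqref{eq:minors}.
\end{proof}

\subsection{The cost of a filter}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For the first part, fix $\varepsilon>0$. The product of the first $l$ factors of $p_W$ is a vector of $d_l$ polynomials in $\cP_l$. Let $C_l$ have their coefficient vectors as columns, with $C_0=1$. By induction on $l$, we construct $K_l\succ0$ on $\cP_l$ such that
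\[
K_l\succeq C_lC_l^*\quad\text{and}\quad\Phi(K_l)\le\prod_{j\le l}\big(\|W^{(j)}\|_F^2+\varepsilon\big).
\]
Take $K_0=1$. For $l\ge1$, we have $C_l=F\,(W^{(l)})^\tran$ with $F\coloneqq[E_0C_{l-1},E_1C_{l-1}]$. The induction hypothesis gives $FF^*\preceq T(K_{l-1})$ or, equivalently, $F^*T(K_{l-1})^{-1}F\preceq I$. Hence,
\[
\tr\big(C_lC_l^*\,T(K_{l-1})^{-1}\big)\le\|W^{(l)}\|_F^2 .
\]
We obtain $K_l$ from Lemma~\ref{lem:step} with $R=C_lC_l^*+\eta I$ and a sufficiently small $\eta>0$. At the last layer, $p_Wp_W^*\preceq K_L$, that is, $p_W^*K_L^{-1}p_W\le1$. Lemma~\ref{lem:dominates} gives $M(p_W)^2\le\Phi(K_L)$, and we let $\varepsilon\to0$.

For the second part, factor $p$ over the reals. A real root $\alpha$ uses one layer $z-\alpha$, of norm $\sqrt{1+\alpha^2}$. A pair of roots $\alpha\pm i\beta$ uses two layers,
\[
(z-\alpha)^2+\beta^2=\begin{pmatrix}z-\alpha&\beta\end{pmatrix}\begin{pmatrix}z-\alpha\\ \beta\end{pmatrix},
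\]
each of norm $\sqrt{1+\alpha^2+\beta^2}$. Set the remaining layers to the constant $1$, multiply one layer by the leading coefficient, and pad with zeros to reach the given widths.
\end{proof}

\subsection{Upper bounds on the VC dimension}

Suppose that $G_1,\dots,G_m$ are shattered by $\Hker(d,L)$, and let $x_i\coloneqq\phi_L(G_i)/\|\phi_L(G_i)\|$. For $\sigma\in\{-1,1\}^m$, let $x_\sigma\coloneqq\sum_i\sigma_ix_i$. If $w_\sigma$ realizes the labeling $\sigma$, then
\begin{equation}\label{eq:average}
\lambda m\le\langle w_\sigma,x_\sigma\rangle,\qquad\text{while}\qquad\Eb_\sigma\|x_\sigma\|^2=m .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
The classical bound $m\le1/\lambda^2$ follows from~\eqref{eq:average}. The complete graph on $k$ vertices has feature vector $k\,(e_0+(k-1)e_1)^{\otimes L}$. As $L\to\infty$, the Gram matrix of the normalized vectors for $k\in[m]$ tends to the identity. Hence, for each $\sigma$, the least squared norm of a solution of $\langle w,x_k\rangle=\lambda\sigma_k$, $k\in[m]$, tends to $m\lambda^2<1$.
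\end{proof}

Let $\cS_L\subseteq(\Cb^2)^{\otimes L}$ be the space of symmetric tensors, which has dimension $L+1$. Every $\phi_L(G)$ lies in $\Cb^d\otimes\cS_L$. We may therefore replace $\tau(W)$ by its symmetrization $w(W)$, which is its orthogonal projection onto that space and is real.

For a unit vector $\xi\in\Cb^2$, choose an orthonormal basis $\xi^0=\xi,\xi^1$. Given an integer $D\ge0$, let $\Pi_\xi$ be the orthogonal projection onto the span of the tensors $v\otimes\xi^{s_1}\otimes\dots\otimes\xi^{s_L}$ with $v\in\Cb^d$ and $|s|\le D$. Such subspaces are familiar from quantum de Finetti theorems~\cite{Ren07}. The projection $\Pi_\xi$ commutes with symmetrization. On $\Cb^d\otimes\cS_L$, it is the identity on $\Cb^d$ tensored with a projection of rank $\min\{D,L\}+1$. From now on, $\xi$ is uniformly distributed on the unit sphere. Since $\cS_L$ is an irreducible representation of $U(2)$, Schur's lemma gives
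\begin{equation}\label{eq:schur}
\Eb_\xi\|\Pi_\xi x\|^2=\frac{\min\{D,L\}+1}{L+1}\,\|x\|^2\qquad\text{for }x\in\Cb^d\otimes\cS_L .
\end{equation}

\begin{lemma}\label{lem:local}
Let $N(W)=1$ and $w\coloneqq w(W)\ne0$. With probability at least $1/L$ over $\xi$,
\[
\|w-\Pi_\xi w\|^2\le44\cdot2^{-D}\|w\|^{-4}.
\]
\end{lemma}
\begin{proof}
Balance $W$, so that every layer has norm one. For $\zeta=(\zeta_0,\zeta_1)\in\Cb^2$, let $W^{(l)}(\zeta)\coloneqq\bar\zeta_0W_0^{(l)}+\bar\zeta_1W_1^{(l)}$. Put
\[
\beta_l(\xi)\coloneqq\|W^{(l)}(\xi^1)\|_F^2=1-\|W^{(l)}(\xi)\|_F^2,\qquad\beta(\xi)\coloneqq\sum_l\beta_l(\xi).
\]
The component of $\tau(W)$ along $\xi^{s_1}\otimes\dots\otimes\xi^{s_L}$ is the transpose of $W^{(L)}(\xi^{s_L})\cdots W^{(1)}(\xi^{s_1})$. Its squared norm is at most $\prod_l\beta_l^{s_l}(1-\beta_l)^{1-s_l}$. Symmetrization does not increase norms, so
\begin{equation}\label{eq:tail}
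\|w-\Pi_\xi w\|^2\le\sum_s2^{|s|-D}\prod_l\beta_l^{s_l}(1-\beta_l)^{1-s_l}=2^{-D}\prod_l(1+\beta_l)\le2^{-D}e^{\beta(\xi)}.
\end{equation}

On the unit sphere, $\beta$ agrees with the Hermitian form $L\|\xi\|^2-\sum_l\|W^{(l)}(\xi)\|_F^2$, which is non-negative and has trace $L$. Let $b$ be its smaller eigenvalue and $a\coloneqq L-2b\in[0,L]$. Then $\beta(\xi)=b+au$, where $u$ is uniform on $[0,1]$. In particular, $\beta(\xi)\le b+1$ with probability at least $1/L$.

The tensors $w$ and $\tau(W)$ have the same component along $\xi^{\otimes L}$. Thus, the case $D=0$ of~\eqref{eq:schur} gives
\[
\|w\|^2\le(L+1)\,\Eb_\xi e^{-\beta(\xi)}=(a+2b+1)\,e^{-b}\int_0^1e^{-au}\,du\le(2+2b)\,e^{-b}\le4e^{-b/2}.
\]
Hence, $e^{b+1}\le16e\,\|w\|^{-4}\le44\,\|w\|^{-4}$, and the claim follows from~\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:vc}]
Proposition~\ref{prop:kernel} covers the case $d\lambda^2>1/2$. Let $\kappa\coloneqq d\lambda^2=2^{-\ell}\le1/2$ and $D\coloneqq\lceil\log_2(880/\kappa^3)\rceil$, so that $D+1\le15\ell$. Suppose that $m$ graphs are shattered. We may assume $m\ge40d(D+1)$, as otherwise we are done. Realize each labeling $\sigma$ by $w_\sigma=w(W_\sigma)$, scaling up so that $N(W_\sigma)=1$.

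Call a pair $(\sigma,\xi)$ \emph{good} if $\|x_\sigma\|^2\le2m$ and $\|w_\sigma-\Pi_\xi w_\sigma\|^2\le\kappa/20$. We count good pairs in two ways, weighting each by
\[
\omega(\xi)\coloneqq\frac1m\sum_i\|\Pi_\xi x_i\|^2 .
\]

\emph{Many pairs are good.} By~\eqref{eq:average} and Markov's inequality, at least $2^{m-1}$ labelings satisfy $\|x_\sigma\|^2\le2m$. For these, $\|w_\sigma\|^2\ge\lambda^2m/2\ge\kappa$. By Lemma~\ref{lem:local}, each of them forms a good pair with probability at least $1/L$ over $\xi$.

\emph{Good pairs have large weight.} For a good pair, \eqref{eq:average} and $\|w_\sigma\|\le1$ give
\[
\lambda m\le\|\Pi_\xi x_\sigma\|+\sqrt{\kappa m/10}\le m\sqrt{\omega(\xi)}+\lambda m/2 .
\]
Hence, $\omega(\xi)\ge\lambda^2/4$.

\emph{Each $\xi$ lies in few good pairs.} Fix $\xi$. The real linear map $F\colon w\mapsto(\langle w,x_i\rangle)_{i\in[m]}$ has squared Frobenius norm $m$. Its singular value decomposition gives $F=F'+F''$, where $F'$ has rank at most $m/20$ and $F''$ has operator norm at most $\sqrt{20}$. For a good pair, write $w_\sigma=w'+w''$, where $w'$ is the real part of $\Pi_\xi w_\sigma$. Then $\|w''\|^2\le\kappa/20$, and $w'$ lies in a real space of dimension at most $2d(D+1)\le m/20$ that does not depend on $\sigma$. In the decomposition
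\[
Fw_\sigma=(Fw'+F'w'')+F''w'',
\]
the first vector lies in a subspace of dimension at most $m/10$ that does not depend on $\sigma$. The second has squared norm at most $d\lambda^2$, so at most $d\le m/40$ of its entries have absolute value at least $\lambda$. At every other index $i$, the first vector has sign $\sigma_i$.

By the Sauer--Shelah lemma, a $k$-dimensional subspace of $\Rb^m$ has at most $\sum_{j\le k}\binom mj$ sign patterns, where we count zero as positive. With $H_2$ the binary entropy function, the number of $\sigma$ forming a good pair with $\xi$ is therefore at most
\[
\sum_{j\le m/10}\binom mj\cdot\sum_{j\le m/40}\binom mj\le2^{m(H_2(1/10)+H_2(1/40))}\le2^{2m/3}.
\]

Combining the three estimates with~\eqref{eq:schur}, we obtain
\[
2^{m-1}\cdot\frac1L\cdot\frac{\lambda^2}4\le2^{2m/3}\,\Eb_\xi\,\omega(\xi)\le2^{2m/3}\,\frac{D+1}{L+1}.
\]
The depth cancels, leaving $2^{m/3}\le8(D+1)/\lambda^2\le120\,\ell\,d\,2^{\ell}$. Hence, $m\in O(d\ell)$.
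\end{proof}

\subsection{Lower bounds on the VC dimension}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:vc}]
First, take $m=\min\{d,\lfloor1/\lambda^2\rfloor\}$ one-vertex paths with labels $1,\dots,m$. Their feature vectors have norm one. The constant filter $\lambda(\sigma_1,\dots,\sigma_m,0,\dots,0)$ realizes the labeling $\sigma$ and is computed with $N(W)=\lambda\sqrt m\le1$. This settles the case $d\lambda^2>1/2$ and gives the lower bound $d$ otherwise.

Now let $d\lambda^2\le1/2$, let $m\ge1$, and put $L\coloneqq4m+2$ and $U\coloneqq\{2m+2,2m+4,\dots,4m\}$. Define Chebyshev polynomials by $u_0=1$, $u_1=z$, and $u_{k+1}=zu_k-u_{k-1}$. Let $P_n$ be the unlabeled path on $n$ vertices, with adjacency matrix $A$ and vertex indicator vectors $\chi_1,\dots,\chi_n$. For $k=0,1,\dots,2n$, the vector $u_k(A)\chi_1$ runs through
\[
\chi_1,\dots,\chi_n,\ 0,\ -\chi_n,\dots,-\chi_1 .
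\]
Since $(2I-A)\mathbf 1=\chi_1+\chi_n$, the symmetry of the path gives $\big((2-z)u_k\big)[P_n]=2\sign(n-k)$ for $k\le2n$, where $\sign0=0$. Hence, the polynomials $q_k\coloneqq\frac14(2-z)(u_{k-1}-u_{k+1})\in\cP_L$ satisfy, for $k,n\in U$,
\[
q_k[P_n]=\begin{cases}1&\text{if }k=n,\\0&\text{otherwise.}\end{cases}
\]
Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we have $\|u_k\|_1\le2^k$, so $\|q_k\|_1\le2^{k+1}$ and $\sum_{k\in U}\|q_k\|_1\le2^L$.

For $n\in U$ and $j\in[d]$, let $G_{n,j}$ be $P_n$ with all vertices labeled $j$. Then
\[
\|\phi_L(G_{n,j})\|^2\le\sum_k\binom Lk(n2^k)^2\le L^25^L\le16^L .
\]
Given signs $\sigma_{n,j}$, let $p=(p_1,\dots,p_d)$ with $p_j\coloneqq\sum_{k\in U}\sigma_{k,j}q_k$. Then $p[G_{n,j}]=\sigma_{n,j}$. We compute $p$ in two ways.
\begin{itemize}
\item Landau's inequality $|c|\prod_i\max\{1,|z_i|\}\le\|c\prod_i(z-z_i)\|$ gives $M(p_j)\le2^{L/2}2^L$. Apply Theorem~\ref{thm:cost} to each $p_j$, let the $j$th network read the $j$th feature, and run these networks in parallel. By~\eqref{eq:parallel}, $N(W)^2\le(8d)^L$.
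\item Write $p=\sum_kc_kz^k$, where $\|c_k\|\le\sqrt d\,2^L$. A network of width one computes $c_kz^k$ with $N=\|c_k\|$. Running these $L+1$ networks in parallel gives $N(W)^2\le d\,(4(L+1))^L\le d\,(8L)^L$.
\end{itemize}
The better choice has $N(W)^2\le d\,(8\min\{d,L\})^L$. After scaling to $N(W)=1$, we see that the $dm$ graphs are shattered whenever
\[
d\lambda^2\,(128\min\{d,L\})^L\le1 .
\]
This holds if $L\le t\coloneqq\ell/(8\log_2(1+\min\{d,\ell\}))$. If $t\ge6$, take $m=\lfloor(t-2)/4\rfloor\ge t/10$. If $t<6$, the lower bound $d$ from the first paragraph suffices.
\end{proof}

\subsection{Gradient flow}

Define the \emph{smoothed margin} $\widetilde\Gamma(W)\coloneqq\log(1/\cR(W))\big/(\|W\|^2/L)^{L/2}$, and consider the problem
\begin{equation}\label{eq:svm}
\text{minimize }\tfrac12\|W\|^2\quad\text{subject to }y_if_W(G_i)\ge1\text{ for all }i\in[m].
\end{equation}
A \emph{KKT point} is a feasible $W$ with $W=\sum_i\alpha_iy_i\nabla_Wf_W(G_i)$, where the $\alpha_i\ge0$ vanish on the inactive constraints. Since $f_W(G)$ is a homogeneous polynomial of degree $L$ in $W$, the following result applies.

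\begin{theorem}[{Theorems 4.1 and 4.4 in~\cite{LL20}}]\label{thm:ll}
If $\cR(W(0))<1$, then $\widetilde\Gamma(W(t))$ is non-decreasing, $\|W(t)\|\to\infty$, and every limit point of $W(t)/\|W(t)\|$ is a positive multiple of a KKT point of~\eqref{eq:svm}.
\end{theorem}

\begin{lemma}\label{lem:finite}
The function $\Gamma$ takes finitely many values on the KKT points of~\eqref{eq:svm}.
\end{lemma}
\begin{proof}
A KKT point is non-zero, so some constraint is active and $\mar(p_W)=1$. It thus suffices to consider $\|W\|$. For each $U\subseteq[m]$, the KKT pairs $(W,\alpha)$ in which $\alpha$ has support $U$ form a semialgebraic set, and hence a finite union of connected smooth manifolds~\cite{BCR98}. Along a smooth path in one of these, the derivative of $\frac12\|W\|^2$ is $\sum_{i\in U}\alpha_i\,(y_if_W(G_i))'$. This is zero, because the constraints in $U$ stay active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
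We have $0\le\mar(p_W)-\log(1/\cR(W))\le\log m$. If $\widetilde\Gamma(W)>0$, then $\cR(W)<1$ and $p_W\ne0$, and Theorem~\ref{thm:cost} gives
\begin{equation}\label{eq:chain}
\widetilde\Gamma(W)\le\Gamma(W)\le\frac{\mar(p_W)}{N(W)}\le\gamma(p_W).
\end{equation}
By compactness and Lemma~\ref{lem:finite}, there is a $\gamma_0\in(0,\gamma_B)$ that exceeds all values of $\gamma$ on the boundary of $B$ and all those values of $\Gamma$ at KKT points that are less than $\gamma_B$. Let
\[
\mathcal O\coloneqq\big\{W\ne0\ \big|\ \widetilde\Gamma(W)>\gamma_0\text{ and }p_W/M(p_W)\in B\big\}.
\]
By~\eqref{eq:chain}, the first condition keeps $p_W/M(p_W)$ off the boundary of $B$. Hence, $\mathcal O$ is open. Since $\widetilde\Gamma$ is non-decreasing, a trajectory starting in $\mathcal O$ also stays in $\mathcal O$. To see that $\mathcal O$ is non-empty, take a maximizer $p$ of $\gamma$ on $B$ and a balanced $W$ with $p_W=p$ and $N(W)=M(p)$. Then $\widetilde\Gamma(\theta W)\to\Gamma(W)=\gamma_B$ as $\theta\to\infty$.

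Let $W(0)\in\mathcal O$. By Theorem~\ref{thm:ll} and~\eqref{eq:chain}, $\widetilde\Gamma(W(t))$ converges to a number in $(\gamma_0,\gamma_B]$. As $\|W(t)\|\to\infty$, the margin $\Gamma(W(t))$ has the same limit. Since $\Gamma$ is continuous and invariant under positive scaling, this limit is its value at a KKT point, and so it equals $\gamma_B$. Therefore, all four terms in~\eqref{eq:chain} tend to $\gamma_B$. It follows that $M(p_{W(t)})/N(W(t))\to1$, and that every limit point of $p_{W(t)}/M(p_{W(t)})$ maximizes $\gamma$ on $B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bad}]
Let $G$ have label $+1$ and consist of a complete graph on $k+1$ vertices and $\lceil\delta k^{L+1}\rceil$ isolated vertices. For $p=\sum_jc_jz^j\in\Sigma$, we have $\gamma(p)=\lceil\delta k^{L+1}\rceil\,p(0)+(k+1)\,p(k)$. Hence, uniformly on $\Sigma$,
\[
k^{-L-1}\gamma(p)\longrightarrow g(p)\coloneqq\delta c_0+c_L\qquad(k\to\infty).
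\]
By~\eqref{eq:unit} and the inequality of arithmetic and geometric means, $|c_0|^{2/L}+|c_L|^{2/L}\le1$ on $\Sigma$. Let $\eta\coloneqq\delta^2/2$ and $B\coloneqq\{p\in\Sigma\mid|c_0|^{2/L}\ge1-\eta\}$. Since $L\ge3$,
\[
g\le\delta+\eta^{3/2}<2\delta\ \text{ on }B,\qquad g\le\delta(1-\eta)+\eta^{3/2}<\delta\ \text{ on the boundary of }B.
\]
Moreover, $1\in B$, $g(1)=\delta$, and $g(z^L)=1$. For large $k$, the set $B$ is therefore a trap with $\gamma_B<2\delta\max_\Sigma\gamma$, and Theorem~\ref{thm:flow} applies.
\end{proof}

\end{document}
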